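# THE NUMBER OF DIFFERENT SIZES OF JSM-HYPOTHESES AND OF MAXIMAL COMPLETE BIPARTITE SUBGRAPHS

Claude

*Autonomous unpublished manuscript*

> The sizes that JSM-hypotheses (formal concepts, maximal complete bipartite subgraphs) can have in one data set are studied. The type of a hypothesis is the pair formed by its number $l$ of objects and its number $h$ of attributes. Let there be $p$ objects and $q$ attributes, with both $p$ and $q$ at least a fixed positive power of $n=p+q$. The largest possible number of different types is shown to be
> $$pq-\gamma\, n\log\log n+O(n\log\log\log n),\qquad \gamma=1+\frac1{\log(3/2)}=2.7095\ldots,$$
> where logarithms are binary. If the objects must be pairwise different, the maximum is smaller by $p\log p$, with the same error term. When only $n$ is prescribed, the largest number of different values of $h+l$ is $n-\log n-O(1)$.

A hypothesis of the JSM-method is a common part of several objects, taken together with all the objects that contain it. Kuznetsov [1] identified hypotheses with the maximal complete bipartite subgraphs of a bipartite graph. He measured them by three functionals: the size $h$ of the common part, the number $l$ of objects, and the sum $h+l$. For each functional he proved that it is NP-complete to decide whether a prescribed value is attained (see also [2]).

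This paper asks how many of these exact-value questions can have a positive answer for the same data. The number of hypotheses says little about this. The $m$-basis of [1], which consists of all $(m-1)$-subsets of an $m$-set, has exponentially many hypotheses, but all of them satisfy $h+l=m$.

Let the data be a binary matrix with $p$ rows (objects) and $q$ columns (attributes), and put $n=p+q$. A *hypothesis* is a pair $(A,B)$, where $B$ is the set of columns that have ones in all rows of $A$, and $A$ is the set of rows that have ones in all columns of $B$. Its *type* is $(l,h)=(|A|,|B|)$. Types are cells of the grid $\{0,\ldots,p\}\times\{0,\ldots,q\}$. A cell that is not a type will be called *vacant*.

Two conventions need comment. First, the hypotheses considered in [1] have $l\ge2$ and $h\ge1$; we call these *proper*. Admitting the others changes the number of types by $O(n)$, which does not affect our estimates. Secondly, the objects in [1] form a set, so that the rows are pairwise different, whereas an arbitrary bipartite graph may give equal rows. We treat both cases.

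**Example.** The objects $abc,\ abd,\ acd,\ ab$ give eight hypotheses, with common parts $abcd$, $abc$, $abd$, $acd$, $ab$, $ac$, $ad$, $a$. There are five types: $(0,4)$, $(1,3)$, $(3,2)$, $(2,2)$, $(4,1)$.

For $h$ alone, or $l$ alone, the question is simple, since a chain of nested objects realizes all values. Two problems remain.

**Problem 1.** Find the largest number $T(p,q)$ of different types in a $p\times q$ matrix, and the largest number $T^*(p,q)$ in such a matrix with pairwise different rows.

**Problem 2.** Find the largest number of different values of $h+l$ for a given $n$.

The closest earlier work concerns the number of different sizes of maximal cliques in an arbitrary graph on $n$ nodes. Moon and Moser [3] proved that it is at most $n-\lfloor\log n\rfloor$ and gave a construction. Erdős [4] improved the construction, and Spencer [5] reached $n-\log n-O(1)$. Problem 2 is this question for graphs covered by two cliques, and Theorem 7 shows that the restriction costs at most a constant.

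We have found no earlier treatment of Problem 1. The pairs $(l,h)$ are used in data analysis under the name of pattern signatures [6]. The pairs that are maximal in the coordinatewise order, of which there are at most $\min(p,q)+1$, are studied in [7].

Our main result, Theorems 3 and 6, solves Problem 1 up to $O(n\log\log\log n)$ when $\min(p,q)\ge n^\varepsilon$ for a fixed $\varepsilon>0$. Almost every cell can be a type, but narrow strips along the four sides of the grid must stay nearly vacant, and their widths differ. For arbitrary matrices, the strips where $l$ or $h$ is small have width about $\log\log n$. Those where $l$ or $h$ is nearly as large as possible have width about $\log_{3/2}\log n$. This is the origin of the constant $\gamma$.

We begin with the graph interpretation. The *zero graph* of a matrix joins a row to a column when their common entry is zero. For a set $J$ of rows, let $\varphi_1(J)$ be the number of columns with a zero in some row of $J$. Let $\varphi_2(J)$ be the number of columns all of whose zeros lie in $J$. The following is a restatement of the definitions.

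**Lemma 1.** *A pair $(A,B)$ is a hypothesis if and only if $A\cup B$ is a maximal independent set of the zero graph. In that case $h=q-\varphi_1(A)=\varphi_2(\bar A)$, where $\bar A$ is the set of rows outside $A$.*

We first construct matrices with few vacant cells. For this we need a small family of sets in which a typical union size can be obtained both by choosing few members and by deleting few members. Blocks whose sizes are powers of two, as in [3–5], need about $\frac12\log M$ members for a typical size up to $M$. We supplement them with sets that supply many binary digits at once. The resulting procedure resembles the familiar greedy expansion of an integer into squares.

Let $\mathcal S$ be a family of sets whose union has $M$ elements. For $0\le v\le M$, let $f(v)$ be the least number of members whose union has exactly $v$ elements. Let $g(v)$ be the least number of members whose deletion leaves exactly $v$ elements uncovered.

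**Lemma 2.** *Fix $0<\delta<1$. For every sufficiently large $M$ there is a family $\mathcal S$ with at most $M^\delta$ members and a union of size $M$, for which all $f(v)$ and $g(v)$ exist and*
$$\sum_{v=0}^M f(v)\le M\log\log M+O(M),\qquad \sum_{v=0}^M g(v)\le \frac{M\log\log M}{\log(3/2)}+O(M).$$

**Proof.** Put $k=\lfloor\log M\rfloor-2$. For $0\le d\le k$, say that the binary digit of weight $2^{k-d}$ has *depth* $d$. Let $V(d,b)$ be the set of positive integers whose nonzero digits all have depths in $[d,d+b-1]\cap[0,k]$. It has fewer than $2^b$ elements, each less than $2^{k-d+1}$. Their sum is less than $2^{k-d+b}$, because each digit occurs in at most $2^{b-1}$ of them.

For $0\le i\le k$ put
$$b_i=\min\bigl\{\max(0,\lfloor i-2\log(i+1)\rfloor),\ \lfloor\delta k/2\rfloor\bigr\}.$$
*Stage* $i$ of the family has three parts:

1. a *block*, which is a single set of size $2^{k-i}$;
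2. a *chain* of nested sets, one of each size in $V(i+2,b_i)$;
3. a *ladder* of pairwise disjoint sets, one of each size in $V(2i+2,b_i)$.

Different parts, in the same stage or in different stages, use disjoint sets of elements. Stage $i$ has fewer than $2^{b_i+1}$ members. Since $b_i\le i$, it covers at most
$$2^{k-i}+2^{k-i-1}+2^{k-i-2}<2^{k-i+1}$$
elements. All stages together therefore cover fewer than $2^{k+2}\le M$ elements. Since $M<2^{k+3}$, the remaining elements can be divided into at most eight *fillers*, each of size at most $2^k$. We add these to the family. The number of members is at most $8+(k+1)2^{\delta k/2+1}\le M^\delta$.

The value $v=M$ is obtained by taking all members. Let $v<M$. Arrange the family into groups in this order: the fillers one by one, then stages $0,1,\ldots,k$. Take the longest initial run of groups that covers at most $v$ elements, and let $a$ be the first stage not taken. The number $\rho$ of elements still required is less than $2^{k-a+1}$, so its nonzero digits have depths at least $a$. Supply its digits of depths $a,\ldots,2a+63$ by the corresponding blocks.

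We estimate the number of members used so far, summed over $v$. Each $a\ge1$ occurs for fewer than $2^{k-a+1}$ values of $v$. Thus stage $i$ is taken whole for fewer than $2^{k-i+1}$ values. Also $2^{b_i}\le1+2^i/(i+1)^2$. The sum is therefore at most
$$8M+\sum_i2^{k-i+1}2^{b_i+1}+\sum_v(a+64)=O(M).$$

Now let $d$ be the first depth not yet treated, so that initially $d=2a+64$. While $d\le k$, perform the following step.

- To estimate $f$, use the chain of stage $i=d-2$, and put $d'=d+b_i$.
- To estimate $g$, use the ladder of stage $i=\lfloor d/2\rfloor-1$, and put $d'=2i+2+b_i$.

In both cases $i\ge a$. The number formed by the digits of $\rho$ at depths $d,\ldots,d'-1$ is either zero or the size of a member of this chain or ladder. Take that member, if there is one, and replace $d$ by $d'$.

Put $\beta=2$ in the first case and $\beta=3/2$ in the second. If $b_i=\lfloor\delta k/2\rfloor$, then $d'\ge d+\delta k/4$, so there are at most $1+4/\delta$ steps of this kind. In every other step $b_i>i-2\log(i+1)-1$, and hence
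$$\beta d-2\log d-4\le d'\le2d.$$
Since $d\ge64$ and $k$ is large, every step has $d'\ge d+2$. Hence no chain or ladder is used twice.

The function $\psi(d)=d-8\log d$ is positive and increasing for $d\ge64$, and $\psi(64)=16$. A step of the second kind gives
$$\psi(d')\ge\beta d-10\log d-12\ge\beta d-12\log d\ge\beta\psi(d).$$
Every step starts with $\psi(d)\le k$. There are therefore at most $\log k/\log\beta+O(1)$ steps in all.

In the first case, the chosen members have a union of size $v$. In the second case we have chosen whole groups, blocks and members of ladders. None of these meets an unchosen member, so their deletion uncovers exactly $v$ elements. Since $\log k\le\log\log M$, both estimates follow. ∎

In the next theorem and in Theorem 6, the implied constants depend only on $\varepsilon$.

**Theorem 3.** *Fix $\varepsilon>0$. If $n$ is sufficiently large and $\min(p,q)\ge n^\varepsilon$, then*
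$$T(p,q)\ge pq-\gamma n\log\log n-O(n),$$
$$T^*(p,q)\ge pq-p\log p-\gamma n\log\log n-O(n).$$

**Proof.** Put $s=\lfloor\sqrt{\min(p,q)}\rfloor$. Apply Lemma 2 with $M=q-4s$ and $\delta=\varepsilon/3$. The resulting family has at most $s$ members. Add empty sets to obtain a list of exactly $2s$ sets, of which at least $s$ are empty.

Introduce $M$ *base* columns, one for each element, and $2s$ *special* rows, one for each set in the list. A special row has zeros in the base columns belonging to its set, and in one further *private* column of its own. Make the same construction with rows and columns interchanged, using $p-4s$ base rows, $2s$ special columns and $2s$ private rows. Set all other entries equal to one. The matrix has size $p\times q$.

For a set $X$ of special rows, let $u(X)$ be the number of base columns with no zero in $X$. The number of base or private columns with no zero in $X$ is then
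$$e(X)=2s-|X|+u(X).$$
Define $u(Y)$ and $e(Y)$ symmetrically for a set $Y$ of special columns.

Take $X$, $Y$, and all nonspecial nodes of the zero graph that have no neighbor in $X\cup Y$. This set is independent. It is maximal, because each omitted special node is adjacent to its private node, which has been included. By Lemma 1 we obtain a hypothesis with
$$l=|X|+e(Y),\qquad h=|Y|+e(X).$$

By choosing or deleting additional empty sets, we obtain two facts.

(i) If $f(v)\le x\le s$, there is an $X$ with $|X|=x$ and $u(X)=M-v$. For $x=s$ this applies to every $v$.

(ii) If $g(v)\le j\le s$, there is an $X$ with $|X|=2s-j$ and $u(X)=v$.

In particular, $e(X)$ takes all values from $0$ to $q-2s$. Fact (ii) with $v=0$ gives the interval $[0,s]$. Fact (i) with $x=s$ gives $[s,s+M]$, and with $v=0$ it gives $[s+M,2s+M]$. In the same way, $e(Y)$ takes all values from $0$ to $p-2s$.

Fix $l$ and put
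$$x=\begin{cases}l,&l<s,\\ s,&s\le l\le p-s,\\ 2s-(p-l),&l>p-s.\end{cases}$$
Choose $Y$ with $e(Y)=l-x$. As $X$ varies over the sets of size $x$, we obtain hypotheses with the given $l$ and with
$$h=(|Y|+2s-x)+u(X).$$
The expression in parentheses is a fixed number in $[0,4s]$. Each $h\in[4s,q-4s]$ therefore requires a value of $u(X)$ in $[0,M]$, and different $h$ require different values.

By (i) and (ii), the number of these $h$ for which $(l,h)$ is vacant is at most $|\{v:f(v)>l\}|$ in the first case. It is zero in the second case, and at most $|\{v:g(v)>p-l\}|$ in the third. Summing over $l$, we find at most
$$\sum_v f(v)+\sum_v g(v)\le\gamma q\log\log n+O(n)$$
vacant cells with $4s\le h\le q-4s$. Symmetrically, there are at most $\gamma p\log\log n+O(n)$ with $4s\le l\le p-4s$. Only $64s^2=O(n)$ cells belong to neither region. This proves the first inequality.

For the second, put $r=\lceil\log p\rceil$ and take a $(p-1)\times(q-r)$ matrix with $T(p-1,q-r)$ types. Append a row of ones. Then append $r$ columns in which the $p$ rows receive pairwise different binary words, the new row receiving the zero word. Adding the new row to any old hypothesis gives a hypothesis of the new matrix, and changes its type from $(l,h)$ to $(l+1,h)$. Thus $T^*(p,q)\ge T(p-1,q-r)$. It remains to apply the first inequality with $\varepsilon/2$ in place of $\varepsilon$. ∎

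We now show that the loss in Theorem 3 cannot be avoided. If few cells are vacant, then the matrix has very large submatrices of ones, and its zeros must be concentrated in few rows. The next lemma makes this precise. It uses the standard doubling device for merging optimal sets of different sizes into one ordering. Once the rows are ordered, we identify them with $1,\ldots,p$ and write $J_{\le t}=J\cap[1,t]$.

**Lemma 4.** *Suppose that a matrix has $\mu$ vacant cells.*

(a) *Its rows can be ordered so that, for all sets $J$ and all real $t\ge1$,*
$$0\le\varphi_1(J)-\varphi_1(J_{\le t})\le4\mu/t.$$

(b) *For each $w\ge1$, its rows can be ordered so that, whenever $|I\cup J|\le w$ and $t\ge1$,*
$$0\le\varphi_2(I\cup J)-\varphi_2(I\cup J_{\le t})\le16w^2\mu/t^2.$$

**Proof.** Both functions are monotone, which gives the left-hand inequalities.

Choose a set $R_j$ of $j$ rows that minimizes the number of columns having a zero outside it. Denote this minimum by $W(j)$. For $j>p$, let $R_j$ consist of all rows and put $W(j)=0$. By Lemma 1, a hypothesis with $l=p-j$ has $h\le q-W(j)$. The line $l=p-j$ thus contains at least $W(j)$ vacant cells. Since $W$ is nonincreasing, $(j+1)W(j)\le\mu$.

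List the rows of $R_1,R_2,R_4,R_8,\ldots$, omitting repetitions. Given $t\ge1$, choose $m\ge0$ with $2^{m+1}-1\le t<2^{m+2}-1$. The first $\lfloor t\rfloor$ rows contain $R_{2^m}$, and $2^m>t/4$. Consequently,
$$\text{at most }4\mu/t\text{ columns have a zero outside the first }\lfloor t\rfloor\text{ rows.}\tag{1}$$
This proves (a).

For (b), call a column *short* if it has at most $w$ zeros. Define the *degree* of a row as the number of its zeros in short columns. Let $i\ge2$. By (1), the rows outside the first $\lfloor i/2\rfloor$ have total degree at most $8w\mu/i$. They include at least $i/2$ of the $i$ rows of largest degree. Hence the $i$-th largest degree is at most $16w\mu/i^2$.

Reorder the rows by decreasing degree. A column counted by $\varphi_2(I\cup J)$ but not by $\varphi_2(I\cup J_{\le t})$ is short, and it has a zero in a row of $J$ with index greater than $t$. There are at most $w$ such rows, and each has degree at most $16w\mu/t^2$. ∎

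The exponents $1$ and $2$ in Lemma 4 lead to the bases $2$ and $3/2$ through the following count.

**Lemma 5.** *Let $\alpha\in\{1,2\}$ and $\beta=1+1/\alpha$. Let $\varphi$ be an integer-valued function on the subsets of $\{1,\ldots,p\}$ of size at most $j$. Suppose that*
$$0\le\varphi(J)-\varphi(J_{\le t})\le D/t^\alpha$$
*for all such $J$ and all real $t\ge1$. Then, for every $F\ge1$, the number of values of $\varphi$ is at most*
$$jD/F+(2j+1)F^{\beta^j}.$$

**Proof.** Put $\Pi_0=1$, and for $i\ge1$ put $\theta_i=(F\Pi_{i-1})^{1/\alpha}$ and $\Pi_i=\Pi_{i-1}\theta_i$. Then $1\le\theta_1\le\theta_2\le\cdots$ and $F\Pi_i=F^{\beta^i}$.

Write $J=\{t_1<t_2<\cdots\}$. At most $\Pi_0+\cdots+\Pi_j$ sets satisfy $t_i\le\theta_i$ for all their indices $i$.

For any other set, let $i$ be the first index with $t_i>\theta_i$. Then $J_{\le\theta_i}=\{t_1,\ldots,t_{i-1}\}$, and there are at most $\Pi_{i-1}$ possibilities for this set. Once it is fixed, $\varphi(J)$ has at most
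$$1+D/\theta_i^\alpha=1+D/(F\Pi_{i-1})$$
possible values. The index $i$ therefore accounts for at most $\Pi_{i-1}+D/F$ values. Summing over $i\le j$ proves the lemma. ∎

**Theorem 6.** *Fix $\varepsilon>0$. If $n$ is sufficiently large and $\min(p,q)\ge n^\varepsilon$, then*
$$T(p,q)\le pq-\gamma n\log\log n+O(n\log\log\log n),$$
$$T^*(p,q)\le pq-p\log p-\gamma n\log\log n+O(n\log\log\log n).$$

**Proof.** Put $L=\log\log n$, and consider a matrix with $\mu$ vacant cells. It has $pq-\mu+O(n)$ types, so we need a lower bound on $\mu$. We may assume that $\mu\le2n\log n$, since otherwise both inequalities hold for this matrix.

Put $F=2^{L^3}$ and $w=2\log n$. For $\beta\in\{2,3/2\}$ put
$$j_\beta=\left\lfloor\frac{L-3\log L-1}{\log\beta}\right\rfloor.$$
Then
$$j_\beta\le2L,\qquad F^{\beta^{j_\beta}}\le\sqrt n,\qquad j_2+j_{3/2}=\gamma L-O(\log L).$$

We apply Lemma 5 to the following functions:

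- $\varphi_1(J)$ on sets of size at most $j_2$, with $\alpha=1$;
- $\varphi_2(I\cup J)$ on sets $J$ of size at most $j_{3/2}$, with $\alpha=2$, where $I$ is any fixed set of at most $\log n+2L$ rows.

By Lemma 4, we may take $D=128\,n\log^3n$ in both cases. The number of values of each function is therefore at most
$$256\,Ln\,2^{3L-L^3}+(4L+1)\sqrt n\le n\,2^{-5L^2}.\tag{2}$$
The same holds for the transposed matrix, which also has $\mu$ vacant cells.

Consider the four families of grid lines
$$l=j\quad\text{and}\quad h=j\qquad(1\le j\le j_2),$$
$$l=p-j\quad\text{and}\quad h=q-j\qquad(1\le j\le j_{3/2}).$$
By Lemma 1 and (2), with $I=\varnothing$, each of these lines contains at most $n/L$ types. Together they contain $O(n)$ types. The lines are distinct because $\min(p,q)\ge n^\varepsilon$, and they cross in $O(L^2)$ cells. Hence
$$\mu\ge(j_2+j_{3/2})(p+q)-O(n)=\gamma nL-O(n\log L).$$
This proves the first inequality.

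Now suppose that the rows are pairwise different. We keep three of the four families, and replace the lines $h=q-j$ by the larger family with
$$0\le j\le\log p+j_{3/2}-3\log L.\tag{3}$$
It suffices to show that the lines (3) together contain $O(n)$ types. Indeed, the new family has $\log p-O(\log L)$ more lines than the old one, each with $p+1$ cells, and the number of crossings is $O(L\log n)$. The preceding count then gives $\mu\ge p\log p+\gamma nL-O(n\log L)$.

For a set $J$ of columns, let $\varphi(J)$ be the number of rows all of whose zeros lie in $J$. This is $\varphi_2$ for the transposed matrix. A hypothesis with $h=q-j$ has $l=\varphi(J)$ for some $J$ of size $j$. Since the rows are different,
$$\varphi(J)\le2^{|J|}.\tag{4}$$
Thus the lines with $j\le\log p$ contain at most $\sum_{j\le\log p}(2^j+1)=O(n)$ types.

At most $2L$ lines remain, and it is enough to show that each contains $O(n/L)$ types. Fix $j>\log p$ satisfying (3). There are $O(n/L)$ cells on this line with $l<p/L$. The other types come from the family
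$$\mathcal J=\{J:\ |J|=j,\ \varphi(J)\ge p/L\}.$$

Choose a maximal subfamily $I_1,\ldots,I_r$ of $\mathcal J$ whose pairwise intersections have fewer than $\log p-3\log L$ elements. Each $\varphi(I_a)$ counts at least $p/L$ rows. By (4), two different members count fewer than $p/L^3$ common rows. If $r\ge2L$, then $\lceil2L\rceil$ of the members would together count at least
$$2p-\binom{\lceil2L\rceil}{2}\frac p{L^3}>p$$
rows, which is impossible. Hence $r<2L$.

By maximality, every $J\in\mathcal J$ has an intersection $I=J\cap I_a$ of size at least $\log p-3\log L$ for some $a$. By (3), both $J\setminus I$ and $I_a\setminus I$ have at most $j_{3/2}\le2L$ elements. The number of possible sets $I$ is therefore at most
$$2L\,(2\log n+1)^{2L}\le2^{4L^2}.$$
For each fixed $I$, estimate (2) allows at most $n2^{-5L^2}$ values of $\varphi(I\cup(J\setminus I))$. So $\varphi$ takes at most $n2^{-L^2}\le n/L$ values on $\mathcal J$, as required. ∎

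Theorems 3 and 6 together give the formulas stated in the abstract. For parts of equal size they read as follows.

**Corollary.** *Among bipartite graphs with $m$ nodes in each part, the largest number of different pairs (left size, right size) of maximal complete bipartite subgraphs is*
$$m^2-2\gamma\,m\log\log m+O(m\log\log\log m),\qquad 2\gamma=5.419\ldots.$$
*The same holds for maximal independent sets. If the nodes of the left part must have pairwise different neighborhoods, the maximum is smaller by $m\log m$, with the same error term.*

We turn to Problem 2, where the division of the $n$ nodes between the two parts is free. The upper bound below is that of Moon and Moser [3]. The construction follows [3–5] in using binary blocks for the large sizes and an auxiliary node for the small ones. Here it must be carried out within a bipartite zero graph.

**Theorem 7.** *In any matrix with $p+q=n$, the functional $h+l$ takes at most $n-\lfloor\log n\rfloor$ values. For every sufficiently large $n$ there is a matrix with $p+q=n$ and pairwise different rows in which every integer from $6$ to $n-\lceil\log n\rceil-4$ is the value of $h+l$ on a proper hypothesis.*

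**Proof.** Suppose that a largest independent set of the zero graph has $n-k$ nodes. Every maximal independent set is determined by its intersection with the other $k$ nodes. There are therefore at most $\min(n-k,2^k)\le n-\lfloor\log n\rfloor$ different sizes.

For the construction, put $k=\lceil\log n\rceil$ and $\kappa=\lfloor k/2\rfloor$. Take $k+4$ rows $o,z,y,x_0,\ldots,x_k$. Choose different two-element subsets $E_0,\ldots,E_{k-1}$ of $\{x_{\kappa+1},\ldots,x_k\}$. For $0\le i<k$, introduce a set $Q_i$ of $1+\max(0,i-\kappa)$ columns, whose ones lie exactly in the rows of
$$X_i=\{o,z,x_0,\ldots,x_{\min(i,\kappa)}\}\cup E_i.$$
The total number $m$ of these columns is at most $k^2\le2^\kappa$.

Put $S=n-2k-6-m$, so that $2^\kappa\le S\le2^k$. Define the weights $w(y)=0$, $w(x_0)=1$, and
$$w(x_i)=\min\Bigl\{2^{i-1},\ S-\sum_{j<i}w(x_j)\Bigr\}\qquad(1\le i\le k).$$
The weights sum to $S$, and every integer in $[0,S]$ is the total weight $w(A)$ of some set $A$. Moreover, $w(x_i)=2^{i-1}$ for $1\le i\le\kappa$.

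For each $x\in\{y,x_0,\ldots,x_k\}$, introduce a set $P_x$ of $w(x)+1$ columns whose zeros lie exactly in the rows $x$ and $z$. These columns distinguish all the rows. The total number of rows and columns is $(k+4)+m+(k+2)+S=n$.

Each pair $(X_i,Q_i)$ is a proper hypothesis. Indeed, $z$ excludes all the sets $P_x$, and $E_i$ excludes $Q_j$ for $j\ne i$. This hypothesis has $h+l=i+6$, which gives the values $6,\ldots,k+5$.

Next let $A$ be a nonempty proper subset of $\{y,x_0,\ldots,x_k\}$. The columns with ones throughout $A\cup\{o\}$ include $P_x$ for every omitted row $x$, and these columns exclude both $x$ and $z$. Thus $A\cup\{o\}$ is the set of rows of a proper hypothesis. Let $c(A)$ be the number of columns in the sets $Q_i$ that have a zero in $A$. Then
$$h+l=n-k-3-\bigl(w(A)+c(A)\bigr).$$

Suppose that $A\subseteq\{x_0,\ldots,x_\kappa\}$ has largest index $r$. Then $c(A)=r$. For $r=0$, the sum $w(A)+c(A)$ equals $1$. For $r\ge1$, it takes every value in $[2^{r-1}+r,\ 2^r+r]$. These values cover $[1,2^\kappa+\kappa]$, and hence $[1,m]$.

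If instead $y\in A$, then $c(A)=m$, and $w(A)$ can be any integer in $[0,S-1]$. Altogether, $w(A)+c(A)$ takes every value from $1$ to $m+S-1$. Consequently $h+l$ takes every value from $k+4$ to $n-k-4$. With the values obtained from the pairs $(X_i,Q_i)$, this proves the theorem. ∎

Two questions about Problem 1 are left open. One is whether the error term in Theorem 6 can be reduced to $O(n)$, as in Theorem 3. The other is the behavior of $T(p,q)$ and $T^*(p,q)$ when $\min(p,q)=n^{o(1)}$.
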